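# Sharp consistency conditions for AIC, BIC and C_p in high-dimensional canonical correlation analysis with growing dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the number $j_*$ of nonzero canonical correlations between $p$ and $q\ (\le p)$ variables by minimizing AIC, BIC or C_p over all of $0,\dots,q$, given $N=n+1$ observations. We assume that $p+q\to\infty$, $(p+q)/n\to s\in[0,1)$ and $j_*/(p+q)\to\kappa<1/2$. Normality is replaced by a uniform integrability condition on quadratic forms, which allows dependent coordinates. For AIC and C_p we give a local and a global condition on the limiting population spectrum which together imply consistency. When $j_*<q$, they are also necessary for consistency to hold for all penalty constants near the given one. The global condition follows from the local one if $\kappa\le1/8$, but not in general. For $\kappa=0$ the thresholds are obtained in closed form. For BIC we find a sharp signal threshold for every $\kappa<1/2$.

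*AMS 2020 Mathematics Subject Classification.* 62H20, 62H12, 60B20.

*Key words and phrases.* AIC, BIC, Canonical correlation analysis, C_p, Consistency, Dimensionality, Nonnormality.

## §1. Introduction

This paper deals with the use of AIC (Akaike (1973)), BIC (Schwarz (1978)) and C_p (Mallows (1973)) for choosing the dimensionality in canonical correlation analysis (CCA). The criteria go back to Fujikoshi and Veitch (1979) and Gunderson and Muirhead (1997). For normal samples with $q$ fixed and $p/n\to c<1$, Fujikoshi (2017) gave sufficient conditions for their consistency. He asked what happens without normality and when $q/n$ also has a positive limit.

Several related results are known. Fujikoshi (2014) treated overestimation when $q/n\to0$. For normal samples with $p,q$ proportional to $n$ and $j_*$ fixed, Bao, Hu, Pan and Zhou (2019) found the limits of the leading sample roots, proposed a thresholding estimator, and examined the three criteria by simulation. Ma and Yang (2023) obtained such limits for finite-rank models built from independent nonnormal variables. Zhang (2023) derived the limiting spectral distribution for a general population spectrum. In principal component analysis, Bai, Choi and Fujikoshi (2018) introduced gap conditions for AIC, with $o(p)$ candidate models.

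The results on leading roots allow $j_*$ to be compared with nearby candidates when the rank is fixed. They do not settle the unrestricted minimization, or the case of a rank proportional to $n$. We treat both, in the framework

$$
m:=p+q\to\infty,\qquad s_n:=\frac mn\to s\in[0,1),\qquad \frac qm\to\beta,\qquad \frac{j_*}{m}\to\kappa<\frac12, \tag{1.1}
$$

and under the distributional assumption B1 of Section 3. This covers both extensions proposed by Fujikoshi (2017) whenever $(p+q)/n$ has a limit below one. At large ranks a gap condition turns out to be insufficient: the true dimension can be a strict local minimizer of AIC while a distant model is selected.

Section 2 recalls the criteria and Section 3 states the results. Section 4 evaluates some thresholds, and Section 5 discusses the limitations. All proofs are in the Appendix.

## §2. The criteria for estimation of dimensionality

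Let $\mathsf S$ be the sample covariance matrix of $N=n+1$ independent copies of $(\boldsymbol x',\boldsymbol y')'$, where $\boldsymbol x$ is $p\times1$, $\boldsymbol y$ is $q\times1$ and $q\le p$. Denote the sample canonical correlations by $r_1\ge\dots\ge r_q$ and the population ones by

$$
1>\rho_1\ge\dots\ge\rho_{j_*}>\rho_{j_*+1}=\dots=\rho_q=0 .
$$

All parameters may depend on $n$. Put $\gamma_i^2=\rho_i^2/(1-\rho_i^2)$, with $\rho_0=1$ and $\gamma_0=\infty$.

For $\nu>0$, and for $f(x)=-\log(1-x)$ or $f(x)=x/(1-x)$, define

$$
\mathrm{IC}_{\nu,j}=n\sum_{i=j+1}^q f(r_i^2)-\nu(p-j)(q-j),\qquad \hat j_\nu=\arg\min_{0\le j\le q}\mathrm{IC}_{\nu,j}.
$$

The first $f$ gives AIC for $\nu=2$ and BIC for $\nu=\log n$. The second gives C_p for $\nu=2$. We write $\hat j_{\rm A},\hat j_{\rm B},\hat j_{\rm C}$ for these estimators. An estimator is *consistent* if it equals $j_*$ with probability tending to one.

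To treat $s=0$ and $s>0$ together, put

$$
\sigma_i=\rho_i^2/s_n,\qquad \ell_i=r_i^2/s_n,\qquad f_s(\ell)=f(s\ell)/s,\qquad f_0(\ell)=\ell,
$$

and read $1/s$ as $\infty$ when $s=0$. Then

$$
\mathrm{IC}_{\nu,j-1}-\mathrm{IC}_{\nu,j}=m\Big\{f_{s_n}(\ell_j)-\nu\Big(1-\frac{2j-1}{m}\Big)\Big\}. \tag{2.1}
$$

## §3. High-dimensional properties

We use the following assumptions.

**B1 (The distribution).** $(\boldsymbol x',\boldsymbol y')'=\boldsymbol\mu+\Sigma^{1/2}\xi$, where $\Sigma$ is positive definite, $\mathrm E\xi=0$ and $\mathrm E\xi\xi'=I$. The family

$$
\{(\xi'A\xi-\operatorname{tr}A)^2:\ \|A\|_F\le1,\ n\ge1\} \tag{3.1}
$$

is uniformly integrable. Here $\|\cdot\|_F$ is the Frobenius norm.

**B2 (The asymptotic framework).** (1.1) holds. We put $\alpha=1-\beta$, $c=s\alpha=\lim p/n$ and $d=s\beta=\lim q/n$.

**B3 (The canonical correlations).** The measure $m^{-1}\sum_{i=1}^q\delta_{\sigma_i}$ converges weakly on $[0,\infty]$ to a measure $H$, and $\sigma_{j_*}\to\sigma_*\in[0,\infty]$.

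B1 holds for normal vectors. It also holds for linear transforms of independent standardized variables with uniformly integrable fourth powers, since truncation splits the quadratic form into a part bounded in $L^4$ and a part small in $L^2$. Independence is not needed: any uniform $L^{2+\delta}$ bound on $\xi'A\xi-\operatorname{tr}A$ suffices. B3 always holds along subsequences.

Define

$$
u(z)=\frac z{1-sz}+\int\frac{\sigma}{z-\sigma}\,dH(\sigma),\qquad
\psi(z)=\frac{(u(z)+\alpha)(u(z)+\beta)}{z\,(1+su(z))^2}.
$$

The measure $m^{-1}\sum_i\delta_{\ell_i}$ has a limit $F$ (Lemma 6.4). It is the only measure of mass $\beta$ on $[0,1/s]$ for which the functions

$$
v(\lambda)=\frac{\lambda-1}{1-s\lambda}+\int\frac{\ell}{\ell-\lambda}\,dF(\ell),\qquad
\zeta(\lambda)=\frac{(v+\alpha)(v+\beta)}{\lambda(1+sv)^2}
$$

satisfy

$$
\operatorname{Im}\zeta(\lambda)>0,\qquad u(\zeta(\lambda))=v(\lambda)\qquad(\operatorname{Im}\lambda>0). \tag{3.2}
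$$

In particular $\psi(\zeta(\lambda))=\lambda$. Let $Q(y)=\sup\{\lambda:F([\lambda,\infty])>y\}$ for $0\le y<\beta$, and let $\lambda_\nu$ solve $f_s(\lambda_\nu)=\nu(1-2\kappa)$. The local and global conditions are as follows.

**(L)** There is $z\in(0,\sigma_*)$ with $u(z)+\beta>0$, $\psi(z)=\lambda_\nu$ and $\psi'(z)>0$.

**(G)** $D_\nu(y):=\int_\kappa^y\{f_s(Q(x))-\nu(1-2x)\}\,dx<0$ for all $y\in[0,\beta]$ with $y\ne\kappa$. The value $-\infty$ is allowed.

**Theorem 3.1.** *Assume* B1–B3, *and fix $\nu>0$ and either choice of $f$.*

1. *If* (L) *and* (G) *hold, then $\hat j_{\nu'}$ is consistent for every $\nu'$ in a neighborhood of $\nu$.*
2. *Conversely, if $j_*<q$ and $\hat j_{\nu'}$ is consistent for every $\nu'$ in a neighborhood of $\nu$, then* (L) *and* (G) *hold.*

**Theorem 3.2.** *Let $\nu=2$.*

1. *Assume* B1–B3 *and $\kappa\le1/8$. Then, for both* AIC *and* C_p*, condition* (L) *implies* (G)*, and hence consistency.*
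2. *There are normal populations satisfying* B1–B3 *for which* (L) *holds but $\Pr(\hat j_{\rm A}=j_*)\to0$ and $\Pr(\hat j_{\rm C}=j_*)\to0$.*

Part 1 covers every rank when $q\le p/7$. For $\kappa=0$ the conditions become explicit. Put

$$
e_\pm=\big\{\sqrt{\alpha(1-d)}\pm\sqrt{\beta(1-c)}\big\}^2,\qquad
w_\lambda=\frac{\lambda-1+\sqrt{(\lambda-e_+)(\lambda-e_-)}}{2(1-s\lambda)} .
$$

**Theorem 3.3.** *Assume* B1 *and* B2 *with $\kappa=0$. Let $(\hat j,\lambda)$ be $(\hat j_{\rm A},(1-e^{-2s})/s)$ or $(\hat j_{\rm C},2/(1+2s))$, with $\lambda=2$ if $s=0$.*

1. *If $\lambda>e_+$ and $\liminf\gamma_{j_*}^2/s_n>w_\lambda$, then $\hat j$ is consistent.*
2. *If $\lambda>e_+$ and $\limsup\gamma_{j_*}^2/s_n<w_\lambda$, then $\Pr(\hat j=j_*)\to0$.*
3. *If $\lambda<e_+$ and $j_*<q$, then $\Pr(\hat j=j_*)\to0$.*

For $s>0$, the inequality $\lambda>e_+$ reads

$$
\sqrt{(1-c)(1-d)}-\sqrt{cd}\ >\ \begin{cases}e^{-(c+d)}&\text{for AIC},\\ (1+2c+2d)^{-1/2}&\text{for C}_p.\end{cases}
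$$

Both inequalities fail when $c=d$. When $d=0$ they reduce to $c<0.797\ldots$ and $c<1/2$, and the thresholds for $\gamma_{j_*}^2$ are $(1-c)e^{2c}-1$ and $c(1-2c)$. These are the sufficient conditions of Fujikoshi (2017), which are therefore sharp and hold without normality. When $s=0$ and $\alpha>\beta$, the threshold for $\rho_{j_*}^2$ is $p/n$.

For BIC define

$$
R_n=\min_{0\le j<j_*}\frac{-n\sum_{i=j+1}^{j_*}\log(1-\rho_i^2)}{(j_*-j)(m-j-j_*)\log n},
$$

with $R_n=\infty$ if $j_*=0$.

**Theorem 3.4.** *Assume* B1 *and* B2.

1. *If $(R_n-1)\sqrt{\log n}\to\infty$, then $\hat j_{\rm B}$ is consistent.*
2. *If $(R_n-1)\sqrt{\log n}\to-\infty$, then $\Pr(\hat j_{\rm B}=j_*)\to0$.*

For $q$ fixed and $c>0$, bounded $\gamma_i$ give $R_n\to0$, while $\gamma_i^2\asymp p$ gives $R_n\to1/c$. These are the two cases of Fujikoshi (2017). The transition between them occurs at $\gamma_{j_*}^2=n^{c+o(1)}$.

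## §4. Numerical illustration

Table 1 evaluates the formulas of Theorem 3.3; it is not a simulation. The last two columns give the value that $\rho_{j_*}^2$ must exceed. A dash means that the criterion is inconsistent at every signal strength when $j_*<q$.

**Table 1.** Thresholds for $\kappa=0$

| $c$ | $d$ | $se_+$ | $s\lambda$ (AIC) | $s\lambda$ (C_p) | AIC | C_p |
|---|---|---|---|---|---|---|
| 1/6 | 0 | 0.167 | 0.283 | 0.250 | 0.140 | 0.100 |
| 0.1 | 0.01 | 0.168 | 0.197 | 0.180 | 0.088 | 0.064 |
| 0.1 | 0.03 | 0.226 | 0.229 | 0.206 | 0.073 | – |
| 0.1 | 0.05 | 0.271 | 0.259 | 0.231 | – | – |

The last row is the setting of Table 2 of Bao et al. (2019, arXiv version). There, as $n$ grows from 100 to 2600, the number of correct selections in 1000 runs falls from 871 to 188 for AIC and from 876 to 0 for C_p. This agrees with Theorem 3.3(3).

## §5. Concluding remarks

Under B1, the conditions above depend on the population only through its canonical correlations. For $\kappa\le1/8$, the consistency of AIC and C_p is governed by the single function $\psi$. At larger ranks the whole limiting spectrum can matter.

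We have not treated the equality cases of Theorem 3.3, the window $R_n-1=O((\log n)^{-1/2})$, or the cases $\kappa=1/2$ and $s\ge1$. The constant $1/8$ is not claimed to be optimal. B1 excludes elliptical laws with a nondegenerate radial factor, such as the multivariate $t$.

## §6. Appendix: The proofs of Theorems 3.1–3.4

We write "whp" for "with probability tending to one". The symbols $C,\delta$ denote positive constants, $\|\cdot\|$ is the operator norm, $\|\cdot\|_1$ is the trace norm, and $\preceq$ is the semidefinite order.

### A lemma on inertia

The first lemma inserts the observations one at a time, as in Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018). The deterministic part is removed at the same rate, as in the method of characteristics (von Soosten and Warzel (2019)). Here the updates are indefinite and we follow the inertia. The conclusion is a form of exact separation in the sense of Bai and Silverstein (1999). For local laws under stronger concentration assumptions, see Fan, Ma, Paquette and Wang (2026).

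Let $\xi$ satisfy $\mathrm E\xi\xi'=I$ and the condition on (3.1); its mean need not vanish. Let $U=(L_1\xi,\dots,L_r\xi)$ be $m\times r$, where $r\le2$ and $\sum_aL_aL_a'=I_m$. Let $U_1,\dots,U_n$ be independent copies of $U$. Suppose $m\to\infty$ and $m\le n$, and put

$$
\theta=\sqrt{m/n},\qquad \varepsilon=\theta/m,\qquad \Phi(K)=\mathrm E\,UKU',\qquad \Psi(A)=m^{-1}\mathrm E\,U'AU .
$$

Both maps are positive and $\Phi(I)=I$. Each entry of $\Psi(A)$ has the form $m^{-1}\operatorname{tr}\Lambda A$ with $\|\Lambda\|\le1$. Moreover,

$$
\|U'AU-m\Psi(A)\|_{L^2}\le C\|A\|_F,\qquad \|U'AU\|_{L^2}\le C\|A\|_1 . \tag{6.1}
$$

**Lemma 6.1.** *For deterministic symmetric $r\times r$ matrices $B,K$ and a scalar $\omega$, put*

$$
M=\varepsilon\sum_{i=1}^nU_iBU_i'-\omega I,\qquad G_0=(\Phi(K)/\theta-\omega I)^{-1}.
$$

*Suppose that $B^{-1},K,G_0$ are bounded and*

$$
K^{-1}=B^{-1}+\theta\Psi(G_0). \tag{6.2}
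$$

1. *Let $\omega=\mathrm i\eta$ with $\eta>0$ fixed, $\operatorname{Im}B\preceq0$ and $\operatorname{Im}K\preceq0$. Then, in probability,*
$$
\Psi(M^{-1})-\Psi(G_0)\to0,\qquad \frac1{mn}\sum_iU_i'M^{-1}U_i-\Psi(G_0)KB^{-1}\to0 .
$$
2. *Let $B,K,\omega$ be real, and let $B$ and $K$ have the same inertia. Suppose that some bounded $P\succeq0$ satisfies $P-K\Delta_0K\succeq\delta I$, where $\Delta_0=\Psi(G_0\Phi(P)G_0)$. Then whp $M$ has the same inertia as $G_0$.*

*Proof.* Given $G=G_j$, put $U=U_{j+1}$ and

$$
R=(G^{-1}-\varepsilon\Phi(K))^{-1},\qquad W=U'RU/m .
$$

Let $\Omega_j$ be the event that $\theta\|W-\Psi(R)\|\le\delta_0$ and $\varepsilon\|RU\|_F^2\le C_0$, where $\delta_0$ is a small and $C_0$ a large constant. Define

$$
\hat K=1_{\Omega_j}(B^{-1}+\theta W)^{-1},\qquad Y=RU\hat KU'R,\qquad G_{j+1}=R-\varepsilon Y .
$$

The Woodbury formula gives $G_{j+1}^{-1}=R^{-1}+1_{\Omega_j}\varepsilon UBU'$. Since $n\varepsilon=1/\theta$, we have $G_n=M^{-1}$ if all the $\Omega_j$ occur.

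Put $e_j=\|\Psi(G_j)-\Psi(G_0)\|$. In case 2, also put

$$
P_j=P-\tfrac jnK\Delta_0K\succeq\delta I,\qquad \Delta_j=\Psi(G_j\Phi(P_j)G_j),\qquad T_j=m^{-1}\operatorname{tr}G_j^4 .
$$

Fix a large $L$. Stop at the first time $\tau$ at which $e_j>m^{-1/3}$ or, in case 2, $\|\Delta_j-\Delta_0\|>1$ or $T_j>L$. The estimates below are for $j<\tau$ and large $n$, conditionally on $U_1,\dots,U_j$. Only constants written $C_L$ depend on $L$.

In case 1, $\|G\|\le1/\eta$. In case 2, $\operatorname{tr}\Delta_j\ge\delta m^{-1}\operatorname{tr}G^2$. In both cases, therefore,

$$
\|G\|_F^2\le Cm,\qquad \operatorname{tr}|G|^4\le C_Lm,\qquad \|G\|\le C_Lm^{1/4}.
$$

As $\varepsilon\|G\|\to0$, the singular values of $R$ and $G$ agree within a factor 2, and

$$
G=R-\varepsilon R\Phi(K)R+\varepsilon^2R\Phi(K)R\Phi(K)G . \tag{6.3}
$$

If $\Omega_j$ fails, a centered quadratic form whose matrix has Frobenius norm at most $C_L\sqrt m$ exceeds a constant times $\sqrt{mn}$. By uniform integrability, $\Pr(\Omega_j^c)=o(1/n)$ uniformly.

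On $\Omega_j$, (6.2) shows that $B^{-1}+\theta W$ is within $\delta_0+o(1)$ of $K^{-1}$. Hence $\hat K$ is well defined and bounded. By (6.1), $Z=\hat K-K$ satisfies

$$
\|Z\|_{L^2}\le C\theta(e_j+m^{-1/2}). \tag{6.4}
$$

We shall use $\varepsilon\theta=\varepsilon^2m=1/n$ and the decomposition

$$
Y-R\Phi(K)R=R\{UKU'-\Phi(K)\}R+RUZU'R . \tag{6.5}
$$

*Step 1: control of $e_j$.* By (6.1) and (6.3)–(6.5), the increment $\Psi(G_{j+1})-\Psi(G_j)$ is a martingale difference of $L^2$ norm at most $C_L/(m\sqrt n)$, plus a term of $L^1$ norm at most $C_L(e_j+m^{-1/2})/n$. The inequalities of Doob and Gronwall give

$$
\mathrm E\max_{j\le\tau\wedge n}e_j\le C_Lm^{-1/2}.
$$

So whp the bound on $e_j$ is not violated.

This proves the first assertion of case 1. For the second, whp $U_n'M^{-1}U_n/m=W\hat KB^{-1}$, with $W,\hat K$ taken from the last step. This differs from $\Psi(G_0)KB^{-1}$ by $o_p(1)$. It is bounded in $L^2$, so the difference tends to zero in $L^1$. Exchangeability of the $U_i$ completes case 1.

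*Step 2: control of $T_j$.* Expand $\operatorname{tr}G_{j+1}^4$ and $\operatorname{tr}G^4$ about $R$. By (6.5), the difference of the linear terms has mean at most

$$
C\varepsilon\|Z\|_{L^2}\|R\|\operatorname{tr}R^4\le C_Lm^{-1/12}n^{-1}\operatorname{tr}R^4 .
$$

The remaining terms of $\operatorname{tr}G^4$ are $O(\varepsilon^2\|R\|^2\operatorname{tr}R^4)=o(n^{-1})\operatorname{tr}R^4$. Those of $\operatorname{tr}G_{j+1}^4$ are bounded by

$$
C\big(\varepsilon^2\|RY\|_F^2+\varepsilon^4\|Y\|_F^4\big)\le C\varepsilon^2\big(\|R^2U\|_F^2\|RU\|_F^2+\|RU\|_F^4\big),
$$

where we used the second inequality defining $\Omega_j$. By (6.1), the right side has mean at most $C(\operatorname{tr}R^4+m)/n$. Thus

$$
\mathrm E(T_{j+1}+1)\le(1+C/n)(T_j+1).
$$

By the maximal inequality for nonnegative supermartingales, the bound on $T_j$ is violated with probability at most $C/L$.

*Step 3: control of $\Delta_j$.* Write $E=\Phi(P_{j+1})$ and $Y_0=R\Phi(K)R$. Up to a term of trace norm $O(\varepsilon^2\operatorname{tr}R^4)$,

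$$
G_{j+1}EG_{j+1}-GEG=-\varepsilon\{(Y-Y_0)ER+RE(Y-Y_0)\}+\varepsilon^2YEY .
$$

Apply $\Psi$. By (6.5), the first term gives a martingale difference of $L^2$ norm at most $C_Lm^{-3/4}n^{-1/2}$, plus a term of $L^1$ norm at most $C_Lm^{-1/3}/n$.

An entry of $\varepsilon^2\Psi(YEY)$ equals $n^{-1}\operatorname{tr}(\hat KV\hat KV_\Lambda)$, where $V=U'RERU/m$ and $V_\Lambda=U'R\Lambda RU/m$. In $L^2$ we have $V=\Delta_j+o(1)$, $V_\Lambda=\Psi(G\Lambda G)+o(1)$ and $\hat K=K+o(1)$, with $\hat K$ bounded. Hence

$$
\varepsilon^2\Psi(YEY)=n^{-1}\Psi(G\Phi(K\Delta_jK)G)+o_{L^1}(n^{-1}).
$$

Adding the effect of replacing $P_j$ by $P_{j+1}$, we obtain

$$
\Delta_{j+1}-\Delta_j=n^{-1}\Psi\big(G\,\Phi(K(\Delta_j-\Delta_0)K)\,G\big)+\text{martingale difference}+o_{L^1}(n^{-1}).
$$

The first term is at most $C\|\Delta_j-\Delta_0\|/n$. As in Step 1, $\mathrm E\max_{j\le\tau\wedge n}\|\Delta_j-\Delta_0\|\to0$.

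*Step 4: the inertia.* With probability at least $1-C/L-o(1)$, the process is never stopped and all the $\Omega_j$ occur. Then $R$ has the inertia of $G$, because $\varepsilon\|G\|\|\Phi(K)\|<1$. The two Schur complements of

$$
\begin{pmatrix}R^{-1}&\sqrt\varepsilon\,U\\ \sqrt\varepsilon\,U'&-B^{-1}\end{pmatrix}
$$

give

$$
\operatorname{In}(G_{j+1})+\operatorname{In}(-B^{-1})=\operatorname{In}(R)+\operatorname{In}(-B^{-1}-\theta W).
$$

On $\Omega_j$, the matrix $B^{-1}+\theta W$ has the inertia of $K$, which is that of $B$. So the inertia of $G_j$ never changes. Letting $L\to\infty$ completes the proof. ∎

### The sample canonical correlations

The vector $(1,\xi')'$ has second moment matrix $I$. It also satisfies the condition on (3.1), because $(a'\xi)^2$ is bounded in $L^2$ over unit vectors $a$.

**Lemma 6.2.** *Under* B1 *and* B2*, whp $e^{-C\sqrt{s_n}}\Sigma\preceq\mathsf S\preceq e^{C\sqrt{s_n}}\Sigma$ and*

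$$
\max_i\Big|\sqrt{-\log(1-r_i^2)}-\sqrt{-\log(1-\rho_i^2)}\Big|\le C\sqrt{s_n}.
$$

*Proof.* Fix $t$ with $\sqrt s<|t|<1$. Apply Lemma 6.1(2) to the $N$ copies of $U=(1,\xi')'$, with

$$
B=P=1,\qquad K=1-\theta t,\qquad \theta\omega=K(1-\theta/t).
$$

Then $G_0=(t/K)I$, (6.2) holds, and $K\Delta_0K=t^2<1$. Using both signs of $t$, we find that whp the sample second moment matrix has its spectrum in $[e^{-C\theta},e^{C\theta}]$. The same is true of the Schur complement of its first entry, which gives the first claim.

Let $J=\operatorname{diag}(I_p,-I_q)$. The $i$th largest root of $\mathsf S$ relative to $J\mathsf SJ$ is $(1+r_i)/(1-r_i)$, and likewise for $\Sigma$. The minimax principle gives $|\operatorname{artanh}r_i-\operatorname{artanh}\rho_i|\le C\sqrt{s_n}$. Finally, the derivative of $\sqrt{-\log(1-r^2)}$ with respect to $\operatorname{artanh}r$ is $r/\sqrt{-\log(1-r^2)}\le1$. ∎

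In the next two lemmas we take $\boldsymbol\mu=0$ and $\Sigma$ in canonical form, which preserves B1. We also append the constant 1 to both $\boldsymbol x$ and $\boldsymbol y$. The uncentered canonical correlations of the enlarged vectors are $1,r_1,\dots,r_q$ in the sample and $1,\rho_1,\dots,\rho_q$ in the population. This replaces $(n,p,q)$ by $(n+1,p+1,q+1)$ and changes no limit.

We keep the old notation, with $\mathsf S$ now the uncentered matrix. In formulas for finite $n$, the symbols $s,\alpha,\beta,u,\psi$ denote their finite-$n$ versions, so that $s=\theta^2$.

We use a linearization; compare Yang (2022). Take $U=\operatorname{diag}(\boldsymbol x,\boldsymbol y)$, $\lambda=t^2$ and

$$
B=\begin{pmatrix}-\theta t&1\\1&-\theta t\end{pmatrix},\qquad
K=\begin{pmatrix}-\theta a_1&b\\b&-\theta a_2\end{pmatrix},\qquad z=\frac{a_1a_2}{b^2}.
$$

Transforming by $\operatorname{diag}(\mathsf S_{11},\mathsf S_{22})^{-1/2}$ and rotating reduces $\varepsilon\sum_iU_iBU_i'$ to $p-q$ entries $-t$ and the blocks

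$$
\begin{pmatrix}-t&\sqrt{\ell_i}\\\sqrt{\ell_i}&-t\end{pmatrix}.
$$

For $t>0$ it therefore has exactly $\#\{i:\ell_i>\lambda\}$ positive eigenvalues.

Similarly, $\Phi(K)/\theta$ consists of $p-q$ entries $-a_1$ and the blocks

$$
\begin{pmatrix}-a_1&b\sqrt{\sigma_i}\\b\sqrt{\sigma_i}&-a_2\end{pmatrix},
$$

whose determinants are $b^2(z-\sigma_i)$. Inverting these blocks gives

$$
\mathcal B(K):=K^{-1}-\theta\Psi\big(\theta\Phi(K)^{-1}\big)=
\begin{pmatrix}\theta(u(z)+\alpha)/a_1&(1+su(z))/b\\(1+su(z))/b&\theta(u(z)+\beta)/a_2\end{pmatrix}. \tag{6.6}
$$

Also $B^{-1}=(1-s\lambda)^{-1}\begin{pmatrix}\theta t&1\\1&\theta t\end{pmatrix}$. Thus $\mathcal B(K)=B^{-1}$ exactly when

$$
(a_1,a_2,b)=(1-s\lambda)\Big(\frac{v+\alpha}t,\ \frac{v+\beta}t,\ 1+sv\Big) \tag{6.7}
$$

with $v=u(z)$. In that case $\psi(z)=\lambda$.

**Lemma 6.3.** *Assume* B1–B3. *Let $z<1/s$ be real and outside $\{0\}\cup\operatorname{supp}H$, with $\lambda=\psi(z)\in(0,1/s)$ and $\psi'(z)>0$. For each $\lambda'$ near $\lambda$, the number of the original roots $\ell_1,\dots,\ell_q$ exceeding $\lambda'$ is whp*

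1. *equal to $j_*$, if $0<z<\sigma_*$ and $u(z)+\beta>0$;*
2. *less than $j_*$, if $z>\sigma_*$ and $u(z)+\beta>0$;*
3. *equal to $q$, if $z<0$ and $u'(z)>0$.*

*Proof.* Suppose first that $z$ stays away from all the $\sigma_i$, as it does in cases 1 and 3. The finite-$n$ functions converge near $z$, together with their derivatives. Since $\psi'(z)>0$, we may move $z$ slightly so that the finite-$n$ value of $\psi$ is the required level, which we again call $\lambda$.

Define $K$ by (6.7) and take $\omega=0$. Then (6.2) holds, and $B^{-1},K,K^{-1},G_0$ are bounded. Both $B$ and $K$ have negative determinant.

Along a curve through $K$ with derivative $\dot K=-\theta P$, differentiation gives

$$
\dot{\mathcal B}/\theta=K^{-1}PK^{-1}-\Delta_0 .
$$

To apply Lemma 6.1(2), it suffices to find a curve with $P\succeq0$ bounded and $\dot{\mathcal B}/\theta\succeq\delta I$. Put $P_*=\begin{pmatrix}1&-\theta t\\-\theta t&1\end{pmatrix}$, which is uniformly positive definite.

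If $z>0$, vary $v$ in (6.7) with $\lambda$ fixed. Then $P=(1-s\lambda)P_*/t$, and (6.6) gives

$$
\mathcal B-B^{-1}=\theta\{u(z(v))-v\}\begin{pmatrix}1/a_1&\theta/b\\\theta/b&1/a_2\end{pmatrix},\qquad z(v)=\frac{(v+\alpha)(v+\beta)}{\lambda(1+sv)^2}.
$$

At the base point the expression in braces vanishes and has derivative $z\psi'(z)/\lambda>0$. The matrix is positive definite, since $a_1,a_2>0$ and its determinant is $(1-sz)/(a_1a_2)$.

If $z<0$, then $u+\beta<0<u+\alpha$, because $\psi(z)>0$. Fix a small $y>0$ and vary $z$ in

$$
(a_1,a_2,b)=(1-s\lambda)\Big(\frac{u+\alpha}{t_1},\ \frac{u+\beta}{t_2},\ 1+su\Big),\qquad t_1=t\Big(\frac{\psi}\lambda\Big)^{y},\quad t_2=t\Big(\frac\psi\lambda\Big)^{1-y}.
$$

Then $\dot{\mathcal B}/\theta=\psi'\operatorname{diag}(y,1-y)/\{t(1-s\lambda)\}$ is positive definite. For small $y$,

$$
P=\frac{1-s\lambda}t\Big\{u'P_*-\frac{\psi'}\lambda\operatorname{diag}\big(y(u+\alpha),(1-y)(u+\beta)\big)\Big\}\succeq0 .
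$$

So Lemma 6.1(2) applies in both cases. The matrix $\Phi(K)$ has $\#\{i:\sigma_i>z\}$ positive eigenvalues if $z>0$, and one in each $2\times2$ block if $z<0$. This proves 1 and 3.

In case 2, choose $\delta$ with $z-2\delta>\sigma_*$ and $H([z-2\delta,z+2\delta])=0$. Delete the $o(m)$ coordinates of $\boldsymbol y$ for which $|\sigma_i-z|\le\delta$. The limits of the parameters are unchanged, so the preceding argument applies to the reduced vector. By interlacing, restoring one coordinate raises the count by at most one. Hence whp the count is at most $\#\{1\le i\le q:\sigma_i\ge z-\delta\}<j_*$. ∎

The next lemma gives the limiting distribution in the form we need. Compare Wachter (1980) and Zhang (2023).

**Lemma 6.4.** *Under* B1–B3*, $F_n=m^{-1}\sum_i\delta_{\ell_i}$ converges weakly on $[0,\infty]$, in probability, to the unique measure $F$ satisfying* (3.2).

*Proof.* Fix $\lambda=t^2$ with $t$ in the open first quadrant, and let $\omega=\mathrm i\eta$. The matrices $B$ and $B^{-1}$ are bounded, and $\operatorname{Im}B^{-1}\succeq\delta\theta I$. The map $K\mapsto(B^{-1}+\theta\Psi(G_0))^{-1}$ therefore preserves the compact convex set of symmetric matrices with $\operatorname{Im}K\preceq0$ and $\|K\|\le1/(\delta\theta)$. Brouwer's theorem gives a solution of (6.2).

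This solution is bounded whenever $\Psi(G_0)$ is: use a Neumann series for small $\theta$, and $\|K\|\le1/(\delta\theta)$ otherwise. So Lemma 6.1(1) holds for every fixed $\eta$, and hence for some sequence $\eta\to0$.

By Lemma 6.2, whp $\operatorname{Im}M\preceq-\delta I$, even for $\eta=0$. Thus $M^{-1}$ is bounded whp, and removing $\eta$ changes it by $O(\eta)$. It follows that $\Psi(G_0)$, $K$ and $K^{-1}$ are bounded, and that

$$
K=B+O(\theta),\qquad \operatorname{Im}K=-K(\operatorname{Im}K^{-1})K^*\preceq-\delta\theta I .
$$

Hence removing $\eta$ also changes $G_0$ by $O(\eta)$, and $\mathcal B(K)=B^{-1}+O(\theta\eta)$.

The numbers $a_1,a_2,b$ are bounded. The bound on $\operatorname{Im}K$ gives $|a_1a_2-b^2\sigma|\ge\delta^2$ for all $\sigma\in[0,1/s_n]$. Also $b$ stays away from zero. Indeed, $b\to1$ if $s=0$; and if $s>0$, then $b\to0$ would make the off-diagonal entry of $\mathcal B(K)$ tend to zero.

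Along a subsequence, therefore, $a_1,a_2,b$ converge and $z$ has a finite limit outside $[0,1/s]$. By (6.6) the limits satisfy (6.7) with $v=u(z)$. So $\psi(z)=\lambda$, and $z$ is not real.

By (6.2), $\Psi(G_0)KB^{-1}=(B^{-1}-B^{-1}KB^{-1})/\theta$. The $(2,2)$ entry of the second assertion of Lemma 6.1(1) now gives, in probability,

$$
\int\frac t{\ell-\lambda}\,dF_n\to\frac t{1-s\lambda}-\frac{-a_1+2tb-s\lambda a_2}{(1-s\lambda)^2}.
$$

Substituting (6.7), this becomes

$$
\int\frac\ell{\ell-\lambda}\,dF_n\to u(z)-\frac{\lambda-1}{1-s\lambda}.
$$

A diagonal argument yields a deterministic subsequential limit $F$. For this $F$, and every $\lambda$ in the upper half-plane, $\zeta(\lambda)$ is nonreal and $u(\zeta(\lambda))=v(\lambda)$. The definition of $\zeta$ shows that $\zeta(\mathrm iy)/(\mathrm iy)$ has a positive limit as $y\to\infty$. By continuity $\operatorname{Im}\zeta>0$ throughout, so (3.2) holds.

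Finally, $\psi(z)/z$ has a positive limit as $z\to\infty$ nontangentially. So $\psi$ is injective in a truncated cone about the imaginary axis. The equation $\psi(\zeta(\mathrm iy))=\mathrm iy$ then determines $\zeta(\mathrm iy)$ for large $y$, and hence determines $v$ and $F$. ∎

The following bound is uniform in $H$. It is analogous to the density bound of Biane (1997) for free convolution with a semicircle law.

**Lemma 6.5.** *On $(0,1/s)$, the measure $F$ has a density, and*

$$
F'(\lambda)\le\frac1{\pi(1-s\lambda)}\sqrt{\frac{\beta(1-s\alpha)}\lambda}.
$$

*Proof.* For $\operatorname{Im}\lambda>0$, put $z=\zeta(\lambda)$ and $w=z/(1-sz)$. Both $w$ and $v+\beta$ lie in the upper half-plane. The number

$$
\frac{v+\beta}w=1+\int\frac{1-sz}{z-\sigma}\,dH(\sigma)
$$

has nonpositive imaginary part. Hence

$$
0<\arg(v+\beta)\le\arg w . \tag{6.8}
$$

We may assume that $F((0,1/s))>0$. Put

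$$
X=(1-s\lambda)v+\alpha-\lambda=\lambda\int\frac{1-s\ell}{\ell-\lambda}\,dF\ne0,\qquad
\mu=z(1+sv)-v=\int\frac{\gamma}{\gamma-w}\,dH,
$$

where $\gamma=\sigma/(1-s\sigma)\in[0,\infty]$. The definition of $\zeta$ gives $\mu-\beta=(v+\beta)X/\{\lambda(1+sv)\}$.

The points $\gamma/(\gamma-w)$ lie on a circular arc from 0 to 1. So $\mu/\beta$ lies in the convex segment between this arc and its chord. The map $x\mapsto x/(x-1)$ takes that segment onto the sector $-\pi\le\arg\le-\arg w$. Together with (6.8), this shows that

$$
\mathcal E:=\frac{(v+\beta)\mu}{\mu-\beta}=v+\beta+\frac{\beta\lambda(1+sv)}X\qquad\text{satisfies}\qquad\operatorname{Im}\mathcal E\le0 .
$$

Let $\lambda$ tend vertically to a point of $(0,1/s)$. If $\operatorname{Im}v\to\infty$, then $(1+sv)/X$ stays bounded and $\operatorname{Im}\mathcal E\to\infty$, which is impossible. So $F$ has no singular part in $(0,1/s)$.

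At almost every point, $\operatorname{Im}X=\pi\lambda(1-s\lambda)F'(\lambda)$ and $1+sv=(sX+1-s\alpha)/(1-s\lambda)$. Therefore

$$
\operatorname{Im}\mathcal E=\frac{\operatorname{Im}X}{1-s\lambda}\Big\{1-\frac{\beta\lambda(1-s\alpha)}{|X|^2}\Big\}.
$$

Wherever $F'>0$ we thus have $|X|^2\le\beta\lambda(1-s\alpha)$, and the bound follows. ∎

The last lemma follows the support analysis of Silverstein and Choi (1995).

**Lemma 6.6.** *Assume* B1–B3 *and $j_*<q$. Let $\mathcal I\subset(0,1/s)$ be an open interval. Suppose that whp no $\ell_i$ lies in $\mathcal I$ and exactly $j_*$ of them lie above it. Then* (L) *holds with $\lambda_\nu$ replaced by any $\lambda\in\mathcal I$.*

*Proof.* Since $F(\mathcal I)=0$, the function $v$ is real analytic on $\mathcal I$ with $v'>0$, and $\zeta$ is real and meromorphic there. By (3.2), $\zeta'>0$ except at simple poles.

Take $\lambda\in\mathcal I$ with $z=\zeta(\lambda)\notin\{0,\sigma_*,1/s,\infty\}$. This excludes only a discrete set. Near $z$, the function $u=v\circ\zeta^{-1}$ is real analytic. Hence $z\notin\operatorname{supp}H$, $u'(z)>0$, $\psi(z)=\lambda$ and $\psi'(z)>0$.

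Suppose $z>1/s$. Then $h=1+su(z)$ lies in $[-1/(sz-1),0)$, so

$$
s\lambda=\frac1{sz}\Big(1+\frac{1-c}{|h|}\Big)\Big(1+\frac{1-d}{|h|}\Big)\ge\frac{1+(2-s)(sz-1)}{sz}>1,
$$

which is false. The case $z<0$ is excluded by Lemma 6.3(3), since $j_*<q$. Thus $0<z<1/s$, and (6.8) gives $u(z)+\beta>0$. Lemma 6.3(2) then excludes $z>\sigma_*$.

We have shown that $0<\zeta<\sigma_*$ and $v+\beta>0$ off a discrete set. As $\zeta$ changes sign at a pole, it has no poles. Strict monotonicity of $\zeta$ and $v$ extends both inequalities to all of $\mathcal I$. The relations $\psi(\zeta)=\lambda$ and $\psi'(\zeta)>0$ then hold throughout $\mathcal I$. ∎

### The proof of Theorem 3.1

Assume (L) and (G). By Lemma 6.3(1), there is an interval about $\lambda_\nu$ which whp contains no root and has exactly $j_*$ roots above it. So there is $\delta>0$ such that, for $\nu'$ near $\nu$, whp the difference (2.1) is positive for $j_*-\delta m\le j\le j_*$ and negative for $j_*<j\le j_*+\delta m$. This eliminates all other candidates with $|j-j_*|\le\delta m$.

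For $L>\nu$, let $D^L_\nu$ be $D_\nu$ with $f_s$ replaced by $\min(f_s,L)$. These functions are continuous and decrease to $D_\nu$ as $L\to\infty$. By compactness, for some $L$ the function $D_\nu^L$ is negative and bounded away from zero on $\{y\in[0,\beta]:|y-\kappa|\ge\delta/2\}$.

Whp the truncation affects only the indices $i\le j_*$. By (2.1) and Lemma 6.4, uniformly in $j$,

$$
m^{-2}(\mathrm{IC}_{\nu',j_*}-\mathrm{IC}_{\nu',j})\le D^L_\nu\big(\min(j/m,\beta)\big)+|\nu'-\nu|+o_p(1).
$$

This eliminates the remaining candidates and proves part 1.

For part 2, let $\hat j_{\nu-\delta}$ and $\hat j_{\nu+\delta}$ be consistent. Apply (2.1) with $(\nu-\delta,\ j_*+1)$ and, if $j_*\ge1$, with $(\nu+\delta,\ j_*)$. The hypothesis of Lemma 6.6 follows for $\mathcal I=(\lambda_{\nu-\delta/2},\lambda_{\nu+\delta/2})$. Hence (L) holds.

Let $y>\kappa$ and $j/m\to y$. Bounded convergence shows that $m^{-2}(\mathrm{IC}_{\nu-\delta,j_*}-\mathrm{IC}_{\nu-\delta,j})\to D_{\nu-\delta}(y)$ in probability. So $D_\nu(y)<D_{\nu-\delta}(y)\le0$.

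Let $y<\kappa$, and suppose $D_\nu(y)\neq-\infty$. Then $Q(x)<1/s$ for all $x>y$. The same argument gives $D_{\nu+\delta}(y')\le0$ for $y<y'<\kappa$. Letting $y'\downarrow y$, we obtain $D_\nu(y)<D_{\nu+\delta}(y)\le0$. Thus (G) holds. ∎

### The proof of Theorem 3.2

*Part 1.* Put $x_0=2(1-2\kappa)\ge3/2$ and $\phi(x)=(1-e^{-sx})/s$, with $\phi(x)=x$ if $s=0$. By Lemma 6.5, the image of $F$ under $f_s$ has density at most $\pi^{-1}\{\beta(1-s\alpha)/\phi(x)\}^{1/2}$ on $(0,\infty)$. For AIC this is the change of variables $\lambda=\phi(x)$. For C_p the change of variables gives $\lambda/(1-s\lambda)^2$ in place of $\phi(x)$, and this is at least $x\ge\phi(x)$.

We have

$$
\beta(1-s\alpha)\le\tfrac12(1-s/2),\qquad \phi(x)\ge\phi(x_0)\min(1,x/x_0),\qquad \phi(x_0)\ge\tfrac32e^{-3s/4},
$$

and

$$
\frac{3e^{-3s/4}}{1-s/2}\ge\frac92e^{-1/2}>\Big(\frac{5.12}\pi\Big)^2 .
$$

The density is therefore at most $\max\{1,(x_0/x)^{1/2}\}/5.12$. By (L) and Lemma 6.3(1), the mass above $x_0$ is exactly $\kappa$.

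For $y<\kappa$ it follows that

$$
f_s(Q(y))\ge x_0+5.12(\kappa-y)>2(1-2y),
$$

so $D_2(y)<0$.

For $y>\kappa$, write $y=\kappa+x_0t/4$, where $0<t\le1$. Then $2(1-2y)=x_0(1-t)$. Integrating the density bound downward from $x_0$ gives $f_s(Q(y))\le x_0(1-0.64t)^2$. Hence

$$
D_2(y)\le\frac{x_0^2t^2}4\Big(-0.14+\frac{0.4096}3\,t\Big)<0 .
$$

*Part 2.* Take $p=q$ and $s=0$, and let all nonzero $\sigma_i$ equal a constant $\sigma>1/2$. Both criteria then have $f_0(\ell)=\ell$. With $\epsilon=1/2-\kappa$, we have $\lambda_2=4\epsilon$ and

$$
u(z)+\tfrac12=\epsilon+z\Big(1-\frac\kappa{\sigma-z}\Big),\qquad \psi(z)=\frac{(u(z)+1/2)^2}z .
$$

As $\epsilon\to0$, the function $\psi(\epsilon y)/\epsilon$ converges, with its derivative, to $(1+by)^2/y$, where $b=1-1/(2\sigma)\in(0,1)$. This limit has minimum $4b<4$ and then increases to infinity. So (L) holds for small $\epsilon$.

By Lemma 6.2 the roots $\ell_i$ are bounded whp. Expanding (3.2) at infinity shows that the moments of $F$ are polynomials in $(\kappa,\sigma)$, and that $\int\ell\,dF=1/4+\kappa\sigma$. For $y=F((2,\infty))\le\kappa$ we obtain

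$$
D_2(y)\ge2\kappa(1-\kappa)-\tfrac14-\kappa\sigma+\int(\ell-2)_+\,dF .
$$

As $(\kappa,\sigma)\to(1/2,1/2)$, the right side tends to $\int(\ell-2)_+\,dF_0$, where $F_0$ corresponds to $\psi_0(z)=z^3/(z-1/2)^2$.

This integral is positive. Otherwise $\zeta$ would continue to $(2,\infty)$ with $\psi_0(\zeta(\lambda))=\lambda$ and $\zeta>1/2$, whereas $\psi_0\ge27/8$ on $(1/2,\infty)$.

Choose $\sigma$ close to $1/2$, and then $\epsilon$ small. Then (L) holds and $D_2(y)>0$. Whp the candidate $\lfloor ym\rfloor$ has a smaller criterion value than $j_*$. ∎

### The proof of Theorem 3.3

Passing to subsequences, we may assume B3, with $H=\beta\delta_0$. Then $u(z)=w=z/(1-sz)$, and

$$
\psi-\lambda=\frac{(1-s\lambda)w^2-(\lambda-1)w+\alpha\beta}{w(1+sw)} .
$$

The numerator has discriminant $(\lambda-e_+)(\lambda-e_-)$, and $e_+\ge1$. If $\lambda>e_+$, its larger root is $w_\lambda>0$, and $\psi'>0$ at $z=w_\lambda/(1+sw_\lambda)$.

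Since $\gamma_{j_*}^2/s_n=\sigma_{j_*}/(1-s_n\sigma_{j_*})$, the hypothesis of part 1 gives $z<\sigma_*$. Thus (L) holds and Theorem 3.2(1) applies.

In part 2 we have $z>\sigma_*$. By Lemma 6.3(2), whp $\ell_{j_*}\le\lambda'$ for some fixed $\lambda'<\lambda$. By (2.1), $j_*-1$ is preferred to $j_*$.

In part 3, fix $\lambda'\in(\lambda,e_+)$. If $\beta>0$, the quadratic has nonreal roots on $(e_-,e_+)$, so $F$ has positive density there. As $j_*=o(m)$, whp $\ell_{j_*+1}>\lambda'$. If $\beta=0$, then $e_+=1$ and $\psi(z)=1+(1-s)z$. Lemma 6.3(3), with $z=(\lambda'-1)/(1-s)$, gives the same conclusion. By (2.1), $j_*+1$ is preferred to $j_*$. ∎

### The proof of Theorem 3.4

Since $\kappa<1/2$, we have $m-j-j_*\ge p-j_*\ge\delta m$ for all $j\le q$. By Lemma 6.2, whp $-n\log(1-r_i^2)\le Cm$ for all $i>j_*$. Hence, simultaneously for all $j>j_*$,

$$
\mathrm{IC}_{\log n,j}-\mathrm{IC}_{\log n,j_*}\ge(j-j_*)\,m\,(\delta\log n-C)>0 .
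$$

Let $\hat R_n$ be $R_n$ with each $\rho_i$ replaced by $r_i$. The candidate $j_*$ is strictly better than every smaller candidate if $\hat R_n>1$, and strictly worse than one of them if $\hat R_n<1$. For $j_*\ge1$, Lemma 6.2 and Minkowski's inequality give, whp,

$$
\big|\hat R_n^{1/2}-R_n^{1/2}\big|\le C/\sqrt{\log n}.
$$

Both assertions follow. ∎
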